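# Scale-Invariant Distinct Counting with Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distinct counter is *scale-invariant* if its relative root mean square error (RRMSE) has the same value $\epsilon$ at every cardinality from 1 to $N$. The self-learning bitmap of Chen, Cao, Shepp and Nguyen is unbiased and scale-invariant when its truncation is ignored, and uses about $\frac12\epsilon^{-2}(1+\ln(1+2N\epsilon^2))$ bits. The best published successor uses about $1.63\epsilon^{-2}$ bits with high probability, and its error is known only asymptotically. In this paper we construct a counter that is exactly unbiased and exactly scale-invariant on the whole range, and never stores more than $(\gamma+o(1))\epsilon^{-2}+\log_2\log_2N$ bits. We prove that this is optimal up to a factor $1+o(1)$ among all sketches that are insensitive to duplicates, including biased and order-dependent ones, as $\epsilon\to0$ and $N\epsilon^2\to\infty$. The constant $\gamma$ is given by a variational formula and satisfies $\pi^2/(12\ln2)\le\gamma<1.54$.

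## 1 Introduction

Databases and network monitors often need the number $n$ of different items in a stream that is too long to store. They keep a small summary, called a sketch, and compute an estimate $\hat n$ from it. One system may run many counters whose values differ by orders of magnitude, so it is useful to have a single error figure for all of them. Write
$$Re(\hat n)=\sqrt{\mathbb E(\hat n/n-1)^2}$$
for the RRMSE. Chen et al. (2011) introduced the self-learning bitmap (S-bitmap) to obtain
$$\mathbb E\hat n=n,\qquad Re(\hat n)=\epsilon,\qquad n=1,\dots,N.\tag{1}$$

Their main theorem leaves two problems. First, it proves (1) for an idealized Markov chain that never runs out of memory, while the finite bitmap has to be truncated. Second, the memory is of order $\epsilon^{-2}\ln(N\epsilon^2)$. Later work removed the logarithm and reached $1.63\epsilon^{-2}$ bits, with a matching lower bound for a special class of sketches (Pettie et al., 2021). That class does not contain S-bitmap, and the results are asymptotic.

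In this article we solve both problems. We develop a windowed sketch (*W-sketch*) that has finitely many states and satisfies (1) exactly (Theorem 2). Its memory is at most
$$(1+o(1))\left(\gamma\epsilon^{-2}+\log\log N\right)\text{ bits}.\tag{2}$$
Conversely, every duplicate-insensitive sketch with $Re(\hat n)\le\epsilon$ on $\{1,\dots,N\}$ needs this much memory as $\epsilon\to0$ and $N\epsilon^2\to\infty$ (Theorem 4). Thus exact unbiasedness and exact scale invariance cost nothing to first order. The constant $\gamma$ is defined in (3), and Theorem 3 shows that
$$1.186<\frac{\pi^2}{12\ln2}\le\gamma<1.54 .$$

Section 2 gives the model and reviews earlier work. Sections 3 and 4 describe W-sketch and its estimator. Section 5 chooses the parameters and proves exactness and optimality, and Section 6 compares the result with known algorithms. We write $\ln$ and $\log$ for logarithms to base $e$ and 2. Entropies are in nats, and $h(p)=-p\ln p-(1-p)\ln(1-p)$.

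## 2 Background

### 2.1 Overview

We use the random oracle model. A *sketch with $m$ bits* has at most $2^m$ states, an initial state $s_0$, an update $s\mapsto sx$ for each hash value $x$, and an estimate for each state. The initial state, updates and estimates may depend on a random seed $\omega$ drawn before the data. Given $\omega$, different items have independent, identically distributed hash values.

As in Chen et al. (2011), memory means the state kept between items. The hash function and its seed are not counted. We do not restrict the computation used for an update.

A sketch is *duplicate-insensitive* if a repeated hash value never changes its state:
$$s_0x_1\cdots x_nx_i=s_0x_1\cdots x_n\qquad(1\le i\le n).$$
This is the property behind the area cutting process of Ting (2014) and the dartboard model of Pettie and Wang (2021). It holds for all sketches whose state depends only on the set of items, for their martingale versions, and for S-bitmap. We call $x$ *free* in state $s$ if $sx\ne s$. A value that is not free can be inserted into the stream without effect, so it is never free again.

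### 2.2 Bitmap

S-bitmap sets an empty bucket with a probability that falls as the bitmap fills, so that the number of ones behaves like the counter of Morris (1978). Theorem 3 of Chen et al. (2011) proves (1) for this chain, ignoring truncation. Their dimensioning rule gives $m\approx\frac12\epsilon^{-2}(1+\ln(1+2N\epsilon^2))$.

### 2.3 Compressed and martingale sketches

The sketch of Flajolet and Martin (1985) uses bits that are hit at geometrically decreasing rates. Lang (2017) and Pettie and Wang (2021) studied its compression to entropy, and the latter called the result Fishmonger. Cohen (2015) and Ting (2014) introduced the martingale estimator, which adds the reciprocal of the probability of a state change whenever one occurs. Pettie et al. (2021) showed that the combination has memory-variance product $\kappa/(2\ln2)\approx1.63$, where
$$\kappa=\int_0^\infty h(e^{-t})\frac{dt}t=1+\sum_{j\ge1}\frac{\ln(1+1/j)}j=2.25774\ldots$$

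Wang and Pettie (2023) obtain exact scale invariance on an infinite state space. They use a doubly infinite family of rates with random offsets, and let each item generate a Poisson process. Jiang et al. (2026) obtain a fixed-capacity mergeable sketch by raising a floor whenever the state would overflow; see also Karayel (2023). They point out that the usual martingale variance formula is infinite for such finite sketches. We use all of these ideas. The new parts of our construction are the replacement of bits by arbitrary automata, and the exact cancellation of the effects of finite memory.

### 2.4 Lower bounds

The order $\epsilon^{-2}$ is necessary (Indyk and Woodruff, 2003). Sharp constants have been published for *linearizable* sketches, a subclass of the mergeable ones, and for their martingale versions (Pettie and Wang, 2021; Pettie et al., 2021; Jiang et al., 2026).

A duplicate-insensitive sketch is also an approximate membership filter, since a free value cannot have been seen. Our explicit bound on $\gamma$ follows the spirit of Lovett and Porat (2013), who showed that such filters cost more when built one item at a time.

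## 3 Windowed Sketch

The sketch is assembled from copies of one automaton. A *block* is a finite duplicate-insensitive automaton without a seed. Its input letters $x$ form a finite set and have rates $\nu(x)>0$. We require that all states be reachable, that every letter be free in $s_0$, and that exactly one state have no free letter.

Feed a block its letters by independent Poisson processes with these rates. Let $S_t$ be its state at time $t$, let $H(t)$ be the entropy of $S_t$, and let $\alpha(s)$ be the total rate of the letters free in $s$. Define
$$a(t)=\mathbb E\alpha(S_t),\qquad A=\int_0^\infty a(t)\,dt,\qquad \mathcal H=\int_0^\infty H(t)\frac{dt}t .$$
Thus $A$ is the expected number of state changes. Both integrals are finite, because $H(t)=O(\sqrt t)$ and the block is absorbed once every letter has arrived. Neither changes when all rates are multiplied by a constant. Put
$$\gamma=\inf_{\text{blocks}}\frac{\mathcal H}{2A\ln2}.\tag{3}$$
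A single bit has $A=1$ and $\mathcal H=\kappa$, which gives the known value 1.63.

Fix a block with total rate 1 and a number $B\ge1$, and write $A_B=\int_0^Ba(t)\,dt$. Let $M$ be a large integer. In this section and the next, asymptotic notation refers to $M\to\infty$ with the block and $B$ fixed.

Draw $U$ uniformly from $[0,1)$. For each $i\in\mathbb Z$, run an independent copy $S^i_t$ of the block at speed
$$\lambda_i=e^{-(i+U)/M}.$$
A copy is *touched* once it has received a letter. This is equivalent to its state being different from $s_0$. We store only an index $d$ and the word $V_t(d)=(S_t^{d+1},S_t^{d+2},\dots)$, which must belong to a finite codebook.

To define the codebook, let $w=\lceil M^{3/2}\rceil$ and let $\pi_j$ be the law of the block at time $Be^{-j/M}$. Call a word $(s_1,s_2,\dots)$ *typical* if $s_j=s_0$ for all $j>w$ and
$$\sum_{j=1}^w-\ln\pi_j(s_j)\le\sum_{j=1}^wH(Be^{-j/M})+M^{7/8}.$$
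The codebook $\mathcal C$ consists of all suffixes of words that differ from a typical word in at most $\sqrt M$ places, all among the first $w$. The number of typical words is at most the exponential of the right side. That side is a Riemann sum plus $o(M)$, and the alterations and suffixes contribute a factor $e^{O(\sqrt M\ln M)}$. Hence
$$\ln|\mathcal C|\le M\mathcal H+o(M).\tag{4}$$

The stored index is
$$D_t=\min\{d:V_s(d)\in\mathcal C\text{ for all }s\le t\}.$$
It is nondecreasing, and it can be maintained online because $\mathcal C$ is closed under suffixes. If $\ell_t$ is the largest index of a touched copy, then
$$\ell_t-w\le D_t\le\ell_t.\tag{5}$$

A *hit* is an arrival that changes a copy with index above the current value of $D$. Hits occur at rate
$$P_t=\sum_{i>D_t}\lambda_i\alpha(S_t^i).$$
Let $j_t$ be the fifth largest index of a touched copy. Set $\chi_t=1$ if $j_t>D_t$ and $P_t\ge\lambda_{j_t}$, and $\chi_t=0$ otherwise. Both $P_t$ and $\chi_t$ can be read from the stored index and word. The purpose of $\chi$ is to suspend counting in rare states where $1/P$ is very large.

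Finally, we keep a counter $Y\in\{0,u_D,2u_D,\dots,Qu_D\}$, where
$$u_d=M^{-5}/\lambda_d,\qquad Q=\lceil M^{10}e^{w/M}\rceil .$$

**Algorithm 1 (update for one arrival).**

1. If the arrival is not a hit, do nothing.
2. Otherwise, set $Y\leftarrow\min(Y+\chi/P,\,Qu_D)$, using the values before the arrival.
3. Update the copy that was hit.
4. While the word is not in $\mathcal C$, delete its first entry and increase $D$ by 1.
5. Round $Y$ down to a multiple of $u_D$.

There are finitely many hits in any interval $[s,t]$ with $s>0$. To start the counter at time zero, start it from 0 at time $s$ and let $s\downarrow0$. The update is monotone in $Y$, so the value at time $t$ is nondecreasing as $s$ falls. It lies in a finite set and is therefore eventually constant. The limit $Y_t$ obeys Algorithm 1.

The next lemma, proved in the appendix, says that the window is almost always where it should be.

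**Lemma 1.** *There is $c>0$ such that, with probability $1-O(e^{-cM^{1/4}})$,*
$$1\le\lambda_{D_1}\le e^{w/M},\qquad P_1\ge M(A_B-o(1)),\qquad\chi_1=1 .$$

## 4 Estimation

We first analyze $Y_t$ as an estimate of $t$. We then describe the device that will correct for a bounded range of $D$.

### 4.1 A self-similar counting process

**Theorem 1.** *The law of $R=Y_t/t$ does not depend on $t>0$, and*
$$\mathbb E(R-1)^2\le\frac{1+o(1)}{2MA_B},\qquad\mathbb ER^4\le e^{O(\sqrt M)}.$$

**Proof.** Multiplying all arrival times by $r>0$ replaces $U$ by $U+M\ln r$. After the indices are shifted by the integer part of this number, the new offset is again uniform. The shift preserves the stored word and $\chi$, divides $P$ by $r$, and multiplies $u_D$ and $Y$ by $r$. So the law of $(Y_t/t,\,tP_t,\,t\lambda_{D_t},\,\chi_t)$ does not depend on $t$.

The copies with $\lambda_i<1/x$ have total rate at most $(M+1)/x$. Hence $\mathbb P(1/\lambda_{j_1}>x)\le((M+1)/x)^5$, and
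$$\mathbb E\lambda_{j_1}^{-4}\le5(M+1)^4.\tag{6}$$
The counter increases only when $D<j$, and $j_t$ is nondecreasing. Thus $Y_1\le Q/\lambda_{j_1}$, which gives the bound on $\mathbb ER^4$.

Let $X_t$ be the sum of $\chi_{s-}/P_{s-}$ over all hit times $s\le t$. Then $0\le Y_t\le X_t$. The process $X_t-\int_0^t\chi_s\,ds$ is a martingale, so $\mathbb EX_t\le t$. By its variance formula and scaling,
$$\mathbb E\Big(X_1-\int_0^1\chi_s\,ds\Big)^2=\int_0^1\mathbb E\frac{\chi_s}{P_s}\,ds=\frac12\mathbb E\frac{\chi_1}{P_1}\le\frac{1+o(1)}{2MA_B}.$$
The last step uses Lemma 1. On its exceptional event we use $\chi_1/P_1\le1/\lambda_{j_1}$ and (6). Also $\mathbb E(1-\int_0^1\chi_s\,ds)^2\le\mathbb P(\chi_1=0)$, so $\mathbb E(X_1-1)^2$ satisfies the same bound.

It remains to compare $Y_1$ with $X_1$. Put $s=M^{-3}$. The expected number of changes in all copies during $(s,1]$ is $\int_s^1MA\,dt/t=3MA\ln M$. By Markov's inequality and Lemma 1, the following hold together with probability $1-O(M^{-2})$:

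- $X_s\le1/M$ and $X_1\le M^2$;
- there are at most $M^4$ hits in $(s,1]$;
- $u_{D_1}\le M^{-5}$ and $Qu_{D_s}\ge M^2$.

On this event the cap in step 2 has no effect after time $s$, and rounding loses at most $1/M$ after that time. Thus $X_1-Y_1\le2/M$. Off the event, $(Y_1-1)^2\le(X_1-1)^2+1$. Therefore
$$\mathbb E(Y_1-1)^2\le\mathbb E(|X_1-1|+2/M)^2+O(M^{-2}),$$
and the result follows. ∎

### 4.2 One-bit corrections

For a function $b$ on $\{1,\dots,N\}$, let $\|b\|$ be the least total variation of a signed measure $\theta$ on $[0,1]$ such that
$$b(n)=\int z^n\,d\theta(z),\qquad n=1,\dots,N.$$
Such measures exist because the monomials are linearly independent, and the minimum is attained by weak compactness. This defines a norm. It satisfies $\|bb'\|\le\|b\|\,\|b'\|$, as one sees by mapping a product measure under $(z,z')\mapsto zz'$.

**Lemma 2.** *(i) For every $b$, there is a one-bit duplicate-insensitive sketch whose output $T$ satisfies $|T|\le\|b\|$ and $\mathbb ET=b(n)$ at each cardinality $1\le n\le N$. As a function of $n$, $\mathbb ET^2$ has norm at most $\|b\|^2$.*

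*(ii) If $b(n)=\int_0^1\beta(z)\,nz^{n-1}dz$, then $\|b\|\le2N^2\int_0^1|\beta(z)|\,dz$.*

**Proof.** (i) Assume $b\ne0$ and take a minimal $\theta$. Draw a seed $z$ from $|\theta|/\|b\|$, and hash the items uniformly into $[0,1]$. The bit records whether all hash values so far are at most $z$, which has probability $z^n$. If they are, output $\|b\|$ with the sign of $\theta$ at $z$. Otherwise output 0. Then $\mathbb ET=b(n)$ and $\mathbb ET^2=\|b\|\int z^nd|\theta|$.

(ii) A. A. Markov's polynomial inequality states that $\max_{[0,1]}|q'|\le2N^2\max_{[0,1]}|q|$ for every polynomial $q$ of degree at most $N$ (see Borwein and Erdélyi, 1995). So the functional $q\mapsto\int\beta q'$ has norm at most $2N^2\int|\beta|$ on these polynomials. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure of at most that total variation. Take $q(z)=z^n$. ∎

## 5 Dimensioning rule and analysis

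### 5.1 Dimensioning rule

Fix $\eta>0$. Choose the block and $B$ so that $\mathcal H/(2A_B\ln2)\le\gamma+\eta$, and set
$$M=\left\lceil\frac{1+\eta}{2A_B\epsilon^2}\right\rceil,\qquad K=\lceil w+3M\ln(M/\delta)\rceil,$$
where $\delta\in(0,1)$ is chosen below. Write $\mu_r=\mathbb ER^r$. By Theorem 1, for small $\epsilon$,
$$\sigma^2:=(1+\epsilon^2)\mu_1^2/\mu_2-1\in[\epsilon^3,\epsilon^2].\tag{7}$$

The seed contains $U$, a sample of the state at time $\delta$, and an independent standard exponential variable $G$. The sampled state is the initial state of the sketch. The hash value of an item is an independent segment of length $1/G$ of all the arrival processes. To process the item, we apply Algorithm 1 to its arrivals in order. Only finitely many of them concern retained copies.

If $|D|>K$, initially or later, the sketch enters an absorbing *failure* state with counter 0. Write $Y'$ for the counter with this modification.

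This sketch is duplicate-insensitive. When an item is repeated, every retained copy has already received that item's letters, so there is no hit. After $n$ distinct items the process has reached time $\delta+n/G$. Our preliminary estimate is
$$Z_n=G\,Y'_{\delta+n/G}.$$
The exponential law of $G$ is chosen so that the errors in the moments of $Z_n$ have the form required by Lemma 2(ii).

**Lemma 3.** *Let $b_r(n)=\mathbb E(Z_n/n)^r/\mu_r-1$. One can choose $\delta$ with $\ln(1/\delta)=O(\sqrt M+\ln N)$ so that $\|b_1\|,\|b_2\|\le\epsilon^4$.*

**Proof.** By (5),
$$\mathbb P(D_\delta<-K)\le e^{-\delta\lambda_{w-K}}\le\delta,\qquad\mathbb P(D_{\delta+t}>K)\le(\delta+t)Me^{-K/M}\le(1+t)\delta,$$
where the first bound holds conditionally on each value of $U$. So failure by time $\delta+t$ has probability at most $\delta(2+t)$.

For $r=1,2$, let $m_r(t)=\mathbb E(Y'_{\delta+t}/t)^r/\mu_r$. Theorem 1 and the Cauchy–Schwarz inequality give
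$$1-e^{O(\sqrt M)}\sqrt{\delta(2+t)}\le m_r(t)\le(1+\delta/t)^r.$$
Since $\mathbb EG^2$ and $\mathbb EG^{-1/2}$ are finite, $\mathbb E|m_r(1/G)-1|\le e^{O(\sqrt M)}\sqrt\delta$.

Put $\beta_r(z)=m_r(-1/\ln z)-1$. The variable $e^{-G/n}$ has density $nz^{n-1}$ on $(0,1)$. Hence
$$b_r(n)=\mathbb E\,m_r(n/G)-1=\int_0^1\beta_r(z)\,nz^{n-1}dz,\qquad\int_0^1|\beta_r|=\mathbb E|m_r(1/G)-1|.$$
Lemma 2(ii) gives $\|b_r\|\le N^2e^{O(\sqrt M)}\sqrt\delta$, and the claim follows. ∎

Fix this $\delta$. The functions $c_r=(1+b_r)^{-1}-1=\sum_{j\ge1}(-b_r)^j$ have norm at most $2\epsilon^4$. Run two independent one-bit sketches from Lemma 2(i), with outputs $T_1,T_2$ such that
$$\mathbb ET_1=c_1,\qquad\mathbb ET_2=(1+\sigma^2)c_2-2c_1-\mathbb ET_1^2 .$$
The second function has norm $O(\epsilon^4)$, so $|T_2|\le\sigma^2$ for small $\epsilon$, by (7). Add an independent fair sign $\xi$ to the seed. The W-sketch estimate is
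$$\hat n=\frac{Z_n}{\mu_1}\left(1+T_1+\xi\sqrt{\sigma^2+T_2}\right).\tag{8}$$

### 5.2 Analysis

**Theorem 2.** *For every $\gamma'>\gamma$ there is $\epsilon_0>0$ with the following property. For all $0<\epsilon<\epsilon_0$ and all $N\ge2$, there is a duplicate-insensitive sketch with at most*
$$\gamma'\epsilon^{-2}+\log\log N$$
*bits such that $\mathbb E\hat n=n$ and $Re(\hat n)=\epsilon$ exactly, for every $n=1,\dots,N$.*

**Proof.** Let $W$ be the factor in parentheses in (8). It is independent of $Z_n$, and
$$\mathbb EW=\frac1{1+b_1(n)},\qquad\mathbb EW^2=1+2c_1+\mathbb ET_1^2+\sigma^2+\mathbb ET_2=\frac{1+\sigma^2}{1+b_2(n)}.$$
Therefore $\mathbb E(\hat n/n)=1$ and $\mathbb E(\hat n/n)^2=(1+\sigma^2)\mu_2/\mu_1^2=1+\epsilon^2$.

The number of states is at most $4\{|\mathcal C|(Q+1)(2K+1)+1\}$. Here $\log Q=O(\sqrt M)$ and $K=O(M^{3/2}\log N)$. By (4), the memory is at most
$$\big((1+\eta)(\gamma+\eta)+o(1)\big)\epsilon^{-2}+\log\log N,$$
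uniformly in $N$. Take $\eta$ small enough. ∎

### 5.3 Optimality

We first bound the constant in (3), and then show that no duplicate-insensitive sketch improves on it. For an automaton driven by Poisson letters, let $\Pi_r(s)$ be the law of its state after time $r$ from state $s$. Both proofs use the backward equation
$$\partial_r\Pi_r(s)=\sum_x\nu(x)\{\Pi_r(sx)-\Pi_r(s)\}.\tag{9}$$

**Theorem 3.** $\pi^2/(12\ln2)\le\gamma<1.54$.

**Proof.** The upper bound is proved in the appendix. For the lower bound, fix a block and a time $t$. Let $\Phi(s)$ be the expected entropy of $\Pi_{t-s}(S_s)$, so that $\Phi(0)=H(t)$ and $\Phi(t)=0$. For $r>0$, the support of $\Pi_r$ from a given state does not depend on $r$. Hence $\Phi$ is continuous on $[0,t]$ and smooth inside it. Differentiating with (9) and then integrating gives
$$H(t)=\int_0^t\mathbb E\sum_x\nu(x)\,\mathrm{KL}\big(\Pi_{t-s}(S_sx)\,\big\|\,\Pi_{t-s}(S_s)\big)\,ds,$$
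where KL is relative entropy.

Consider the event that $x$ is free at time $t$. It has probability zero under the first law, by duplicate-insensitivity. Let $q$ be its probability under the second law. Then the relative entropy is at least $-\ln(1-q)$. Moreover, $q=0$ unless $x$ is free in $S_s$.

Substitute $s=\theta t$. For fixed $\theta\in(0,1)$, restrict the measure $dt\otimes\mathbb P\otimes\nu$ to the set where $x$ is free in $S_{\theta t}$. Its total mass is $\int a(\theta t)\,dt=A/\theta$, and the integral of $q$ is $\int a(t)\,dt=A$. So $q$ has average $\theta$. By Jensen's inequality,
$$\mathcal H\ge\int_0^1\frac A\theta\ln\frac1{1-\theta}\,d\theta=\frac{\pi^2}6A.\qquad∎$$

**Theorem 4.** *Let $\epsilon\to0$ and $N\epsilon^2\to\infty$. Every duplicate-insensitive sketch with $m$ bits and $Re(\hat n)\le\epsilon$ for $n=1,\dots,N$ satisfies*
$$m\ge(1-o(1))\left(\gamma\epsilon^{-2}+\log\log N\right).$$

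**Proof.** We show that an accurate sketch changes state often, and then turn it into a block.

Clip the estimate to $[0,N]$, and add one bit so that it is 0 on the empty stream. Put $m'=(m+1)\ln2$. For each seed, identify hash values with the same update map. The maps of positive probability form a finite alphabet, with their probabilities as rates. Feed in new items at Poisson rate 1. Let $S_t$ be the state, $\hat n_t$ the estimate, and $a(t)$ the expected free rate, now averaged over the seed as well.

Fix a small $\eta>0$ and put
$$t_-=16/(\eta\epsilon)^2,\qquad t_+=N/4,\qquad L=\ln(t_+/t_-)\to\infty.$$
Let $J$ be the number of items by time $t\le N/2$. If $J>N$, then $|\hat n_t-J|\le J\le2(J-t)$. Thus $\mathbb E(\hat n_t-J)^2\le\epsilon^2(t^2+t)+4t$, and
$$\sqrt{\mathbb E(\hat n_t-t)^2}\le\epsilon t+4\sqrt t.\tag{10}$$
For $t\ge t_-$ the right side is at most $(1+\eta)\epsilon t$.

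*Step 1: the number of state changes.* Write $g(t)=\mathbb E\hat n_t$. Given the seed, let $f_r(\cdot)$ be the mean estimate under $\Pi_r(\cdot)$, and put $\Delta_{s,x}=f_{t-s}(S_sx)-f_{t-s}(S_s)$. Equation (9) and the variance formula for the martingale $f_{t-s}(S_s)$ give
$$\mathbb E\sum_x\nu(x)\Delta_{s,x}=g'(t),\qquad\operatorname{var}(\hat n_t)\ge\int_0^t\mathbb E\sum_x\nu(x)\Delta_{s,x}^2\,ds.$$
Since $\Delta_{s,x}=0$ unless $x$ is free, Cauchy–Schwarz yields, whenever $g'(t)\ne0$,
$$\operatorname{var}(\hat n_t)\ge g'(t)^2F(t),\qquad F(t):=\int_0^t\frac{ds}{a(s)}.$$

Let $t\in[t_-,t_+]$. By (10) and the mean value theorem, $g'\ge1-\eta$ somewhere in $[t,(1+\eta)t]$, once $\epsilon$ is small. As $F$ is increasing, $F(t)\le(1+O(\eta))\epsilon^2t^2$. Integration by parts now gives
$$\int_{t_-}^{t_+}\frac{dt}{t^2a(t)}\le(1+O(\eta))\epsilon^2(1+2L).$$
A second use of Cauchy–Schwarz gives
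$$\int_{t_-}^{t_+}a(t)\,dt\ge(1-O(\eta))\frac L{2\epsilon^2}.\tag{11}$$

*Step 2: a block for each seed.* Let $b=\lceil\eta\epsilon^{-2}\rceil$. Use letters $(x,j)$, $1\le j\le2b$, of rate $\nu(x)/b$, and a stop letter of rate $\eta/t_+$. The stop letter sends every state to a new absorbing state.

At first, a letter $(x,j)$ only sets bit $j$ of a bitmap of length $2b$. When $b$ bits are set, the bitmap is frozen. From then on, $(x,j)$ passes $x$ to the sketch if bit $j$ is 0, and is ignored otherwise. This automaton is duplicate-insensitive, and its reachable states form a block.

Disregarding the stop letter, let $\Theta$ be the freezing time. Then $\mathbb E\Theta\le b$ and $\mathbb P(\Theta\le t)\le2t/b$. The sketch is in state $\tilde S_t=S_{(t-\Theta)_+}$, with $S$ independent of $\Theta$. By (11), the quantity $A$ of this block, averaged over seeds, satisfies
$$\mathbb EA\ge e^{-\eta b/t_+}e^{-\eta}\int_{t_-}^{t_+}a(t)\,dt\ge(1-O(\eta))\frac L{2\epsilon^2}.\tag{12}$$

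*Step 3: the entropy of the block.* Let $T$ be an independent time with density $1/(Lt)$ on $[t_-,t_+]$. Let $I$ be the mutual information between $T$ and $(\omega,\tilde S_T)$. We have $\mathbb P(\Theta>t_-/2)\le\eta$. So, by (10), the estimate computed from $\tilde S_T$ lies in $[T/4,2T]$ with probability at least $1-2\eta$. For an estimate independent of $T$, this probability is at most $(\ln8)/L$. The data processing inequality gives
$$I\ge(1-2\eta)\ln(L/\ln8)-\ln2 .$$
Also, the entropy of $\tilde S_T$ given $(\omega,T)$ is at most $m'-I$.

At time $t$, the entropy of the block is $h(e^{-\eta t/t_+})$ plus $e^{-\eta t/t_+}$ times the joint entropy of the bitmap and $\tilde S_t$. The first term contributes $\kappa$ to $\mathcal H$. We integrate the second over three ranges.

- For $t\le b$, each bit is set with probability at most $t/b$, and $\tilde S_t\ne s_0$ with probability at most $2t/b$. The entropy is $O((b+m')\sqrt{t/b})$, and contributes $O(b+m')$.
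- The ranges $[b,t_-]$ and $[t_+,\infty)$ contribute at most $2b+m'$ times a constant depending on $\eta$.
- The range $[t_-,t_+]$ contributes at most $L(2b+m'-I)$ on average over seeds.

Thus $\mathbb E\mathcal H\le L\{(1+o(1))(2b+m')-I\}$. By (3), $\mathcal H\ge2\gamma A\ln2$ for every seed. Combining this with (12), and using $\gamma>1$, we get
$$m\ge(1-O(\eta))(\gamma\epsilon^{-2}+\log L).$$
Finally, $\ln N=L+\ln(4t_-)$ implies $\log\log N\le\log L+o(\epsilon^{-2})$. Let $\eta\to0$. ∎

## 6 Comparison with state-of-the-art algorithms

Table 1 lists the leading memory term for RRMSE $\epsilon$. Additive terms for the range of cardinalities are omitted.

| Algorithm | Bits times $\epsilon^2$ | Memory bound | Error guarantee |
|---|---|---|---|
| S-bitmap (Chen et al., 2011) | $\frac12(1+\ln(1+2N\epsilon^2))$ | worst case | (1), ignoring truncation |
| CapPCSA (Jiang et al., 2026) | 2.46 | worst case | asymptotic |
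| Fishmonger (Pettie and Wang, 2021) | 1.98 | high probability | asymptotic |
| Martingale Fishmonger (Pettie et al., 2021) | 1.63 | high probability | asymptotic |
| W-sketch | $\gamma<1.54$ | worst case | (1), exactly |

*Table 1: Memory cost and guarantees.*

CapPCSA and Fishmonger can be merged across streams, while the other three cannot. The comparison is asymptotic in $\epsilon$, and we make no claim about speed or about performance at practical sizes.

## 7 Conclusion

A distinct counter with finitely many states can be exactly unbiased and exactly scale-invariant. To first order, it needs no more memory than any duplicate-insensitive counter of the same accuracy, namely the amount in (2). We have not determined the numerical value of $\gamma$ between 1.186 and 1.54. It also remains open whether the bound can be attained with fast updates, and whether algorithms that react to duplicates can do better.

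## Appendix

### A.1 Proof of Lemma 1

Condition on $U$; all bounds below are uniform in it. Call an event *likely* if it fails with probability $O(e^{-cM^{1/4}})$ for some $c>0$. Put $\tau_i=B/\lambda_i$.

The entries of $V_{\tau_i}(i)$ are independent with laws $\pi_j$. Their costs $\zeta_j=-\ln\pi_j(s_j)$ satisfy $\mathbb Ee^{\zeta_j/2}=\sum_s\sqrt{\pi_j(s)}=O(1)$. By Bernstein's inequality, the sum of the first $w$ costs is likely to be within $M^{7/8}$ of its mean.

The probability that a copy beyond $i+w$ is touched by time $\tau_{i+1}$ is at most $MBe^{-(w-1)/M}$. The number of arrivals at copies beyond $i$ during $(\tau_i,\tau_{i+1}]$ is Poisson with mean $B$, so it is likely to be at most $\sqrt M$. Hence it is likely that $V_s(i)\in\mathcal C$ throughout $[\tau_i,\tau_{i+1}]$.

Choose $k$ with $\tau_k\le1<\tau_{k+1}$, and apply these bounds for $i=k-w,\dots,k$. Closure under suffixes gives $V_s(k)\in\mathcal C$ for $\tau_{k-w}\le s\le1$. At earlier times no copy beyond $k$ is touched. Thus $D_1\le k$ is likely, and then $\lambda_{D_1}\ge B\ge1$.

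On this event, $P_1\ge\sum_{j=1}^w\lambda_{k+j}\alpha(S_1^{k+j})$. The summands are independent and lie in $[0,B]$. Their total mean is the Riemann sum
$$\sum_{j=1}^w\lambda_{k+j}\,a(\lambda_{k+j})=M(A_B+o(1)).$$
Hoeffding's inequality, with deviation $M^{7/8}$, gives the bound on $P_1$.

Finally, there are $M$ copies with $1/e\le\lambda_i<1$, and it is likely that at least five are touched. Then $\lambda_{\ell_1}\le\lambda_{j_1}<1$. For large $M$ this gives $\chi_1=1$, and (5) gives $\lambda_{D_1}\le e^{w/M}$. ∎

### A.2 Proof that $\gamma<1.54$

Bits that are set unusually early are expensive to record. We therefore abandon any group of bits that fills too quickly.

**The block.** A *row* has 48 bits, each with its own letter of rate 1. A letter whose bit is 1 does nothing. Put
$$t_i=0.2+\ln\frac{40}{48-i},\qquad i=0,\dots,8.$$
A letter whose bit is 0 sets that bit. If this is the $i$-th bit set in the row, with $i\le8$, and the time is before $t_i$, then the row is *abandoned* and all its bits are set. Define $A_*$ and $\mathcal H_*$ for a row as for a block.

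A row is not a block, because it consults the time. Take $b$ rows and $\lceil\sqrt b\rceil$ extra clock bits, each with a letter of rate 1. Replace "before $t_i$" by "while the fraction of zero clock bits exceeds $e^{-t_i}$". This bitmap is a block.

As $b\to\infty$, the switching times converge in probability to the $t_i$. So the law of each row at each time converges, as does its expected number of changes. A row is empty with probability $e^{-48t}$ and full with probability at least $1-48e^{-t}$, so dominated convergence applies to its entropy integral. The clock contributes $O(\sqrt b)$. Subadditivity of entropy now gives
$$\gamma\le\frac{\mathcal H_*}{2A_*\ln2}.\tag{13}$$

**The law of a row.** Let $p=e^{-48t_0}$. For $t_0<t\le t_8$, put $v=1-e^{-(t-t_0)}$, so that $t=t_i$ corresponds to $v=i/48$. Daniels (1945) showed that the order statistics of $j$ independent uniform variables on $[0,1]$ satisfy $U_{(i)}\ge ci$ for all $i\le j$ with probability $(1-cj)_+$. Hence the row is not abandoned and has $j$ ones with probability
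$$p_j=p\binom{48}jv^j(1-v)^{48-j}\left(1-\frac j{48v}\right)_+.$$
Put $y=\sum_jp_j$ and $z=\sum_jjp_j$. On $i\le48v\le i+1$, the first sum telescopes to
$$y=p\binom{47}iv^i(1-v)^{48-i}.\tag{14}$$
Write $y_i$ for the value at $v=i/48$. A row abandoned on its $i$-th bit makes $i$ changes, and a surviving row makes 48. Thus
$$A_*=1+\sum_{i=1}^7y_i+40y_8>3.817,\qquad y_8=0.05452\ldots\tag{15}$$

We bound $\mathcal H_*$ over three ranges of time, writing $E_1(x)=\int_x^\infty e^{-s}ds/s$.

**Before $t_1$.** The row is either empty or full, and $48t_1<1.86$. Since $h(e^{-s})\ge(s+1)e^{-s}-e^{-2s}$, the contribution is at most
$$\kappa-e^{-1.86}-E_1(1.86)+E_1(3.72)<2.048 .$$

**Between $t_1$ and $t_8$.** By symmetry and subadditivity, the entropy is at most
$$\Psi(y,z)=h(y)+48y\,h\!\left(\frac z{48y}\right).$$
This function is concave. It is increasing in each argument when $y\le1/2$ and $z\le24y$, which covers all values used here.

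Fix $1\le i\le7$ and consider $i\le48v\le i+1$, with derivatives taken in $v$. By (14), $y'\le0$, and $y''$ has the sign of $47(48v-i)^2-i(48-i)$, which is nonpositive. Each zero bit is set at rate $1/(1-v)$, and an abandonment removes a row that has just reached $i+1$ ones. Therefore
$$z'=\frac{48y-z}{1-v}+(i+1)y',\qquad z''=\frac{(47-i)y'}{1-v}+(i+1)y''\le0 .$$
So $y$ and $z$ are concave on the interval. Using $z\le iy$, we also get $z'\ge iy(i+1-49v)/(v(1-v))$, which is positive up to the midpoint.

The density of $dt/t$ with respect to $v$ is proportional to $e^t/t$. It decreases over the interval by a factor less than $t_{i+1}/t_i<1.6$. Under this measure, normalized, the mean of $48v-i$ therefore lies between $1/(1+\sqrt{1.6})>0.44$ and $0.5$. Let $\bar y_i$ be the value of $y$ at $48v=i+0.44$, and $\bar z_i$ the value of $z$ at $48v=i+0.5$. Jensen's inequality bounds the contribution of the interval by $\Psi(\bar y_i,\bar z_i)\ln(t_{i+1}/t_i)$. Table 2 shows that the total is less than 1.463.

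| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\bar y_i$ | .1443 | .1085 | .0900 | .0781 | .0697 | .0632 | .0581 |
| $\bar z_i$ | .0482 | .0968 | .1389 | .1759 | .2090 | .2387 | .2658 |
| $\Psi(\bar y_i,\bar z_i)$ | .701 | .826 | .917 | .985 | 1.035 | 1.072 | 1.100 |
| $\ln(t_{i+1}/t_i)$ | .4417 | .3111 | .2417 | .1986 | .1692 | .1479 | .1318 |

*Table 2: Upper bounds for the seven intervals.*

**After $t_8=0.2$.** At time $t_8$, a bit of a surviving row is zero with probability $f=1-z/(48y)=0.89678\ldots$ Let $r(t)$ be the probability that a surviving row is not yet full at time $t$. Separate the full pattern from the others, and use $-(1-x)\ln(1-x)\le x$ and subadditivity. The entropy is then at most
$$y_8\,r(t)(1-\ln y_8)+48y_8\,h\big(fe^{-(t-0.2)}\big).$$

A row with $j$ zeros fills after mean time $\sum_{l\le j}1/l$. This is concave and increasing in $j$, and the mean number of zeros is $48f<44$. By Jensen's inequality,
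$$(1-\ln y_8)\int_{0.2}^\infty r(t)\frac{dt}t\le(1-\ln y_8)\ln\Big(1+5\sum_{l=1}^{44}\frac1l\Big)<12.24 .$$

For the other term, use $h(x)=x-x\ln x-\sum_{j\ge2}x^j/(j(j-1))$. With $\varphi(x)=e^xE_1(x)$,
$$\int_{0.2}^\infty h\big(fe^{-(t-0.2)}\big)\frac{dt}t=f\{1+(0.8-\ln f)\varphi(0.2)\}-\sum_{j\ge2}\frac{f^j\varphi(0.2j)}{j(j-1)}.$$
The first term is less than 2.1141. The summands are positive, and those with $j\le20$ add up to more than 0.5994. The integral is thus less than 1.515, and this range contributes less than
$$0.05453\,(12.24+48\cdot1.515)<4.633 .$$

Altogether $\mathcal H_*<2.048+1.463+4.633=8.144$. By (13) and (15),
$$\gamma<\frac{8.144}{2\cdot3.817\cdot\ln2}<1.54.\qquad∎$$
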